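\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\uw}{\underline{w}}
\newcommand{\ow}{\overline{w}}
\newcommand{\uc}{\underline{c}}
\newcommand{\oc}{\overline{c}}
\DeclareMathOperator{\osc}{osc}

\title{The Buffer Sizes and Energy Costs That Guarantee Whittle Indexability in Opportunistic Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study queues that share a Markov fading channel, where the scheduled user chooses how many packets to send at a convex energy cost. Borkar, Kasbekar, Pattathil and Shetty state that this average cost problem is Whittle indexable for Poisson arrivals and stochastically monotone channels. We determine the buffer sizes and energy functions for which this is true for all such arrivals, channels and linear holding costs: either the buffer holds one packet, or it is infinite and the energy function is linear. In every other case we construct a light traffic counterexample with at most four channel states. In the two positive cases, indexability holds for every finite irreducible Markov channel and for Markov modulated arrivals with finite mean and unbounded support. We also give a sufficient condition for general finite buffers and convex energy functions. Finally, for an infinite buffer, linear energy, Poisson arrivals and an aperiodic channel, we find the square root of the index explicitly, up to a bounded error.
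\end{abstract}

\section{Introduction}

A wireless transmitter can save energy by waiting for a good channel and by sending its data in small batches. Both measures add delay. When many users share the channel, small batches also take up slots that other users need. A scheduler has to weigh all three effects.

This paper concerns the formulation of that problem by Borkar, Kasbekar, Pattathil and Shetty~\cite{BKPS}. In each slot at most one queue is selected, together with the number of packets it sends. The cost is a linear holding cost plus a convex energy cost scaled by the channel state. Whittle's approach~\cite{Whittle} puts a price on slots and ranks each user by the highest price it would pay. This ranking rests on \emph{indexability}: a user that declines a slot at one price must decline it at every higher price. The main result of~\cite{BKPS}, Theorem IV.1 there,\footnote{Theorem and lemma numbers of~\cite{BKPS} refer to its arXiv version, which is the text we examined.} asserts indexability for all finite buffers and convex energy functions, given Poisson arrivals and a stochastically monotone channel.

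We show that this assertion is false in general, and we replace it by an exact characterization. A buffer size $M$ and an energy function $f$ guarantee indexability if and only if $M=1$, or $M=\infty$ and $f$ is linear. In these two cases the channel can be any finite irreducible Markov chain, and the arrivals can be any Markov modulated process with finite mean and unbounded support. The same proof covers general finite $M$ and convex $f$ under a condition that is checked on the channel states alone. An explicit expression for the index is left open in~\cite{BKPS}. For $M=\infty$, linear $f$, Poisson arrivals and an aperiodic channel, we give one that is quadratic in the queue length $x$, with error $O(x)$.

We turn to earlier work. The single user tradeoff between power and delay was formulated in~\cite{BG}, and the structure of its optimal policies was studied in~\cite{ABK}. The argument of~\cite{BKPS} follows~\cite{ABK} and relies on convexity of the value function. A price per slot, however, is a fixed cost, and fixed costs are known from inventory theory to destroy convexity~\cite{Scarf}. The indexability claim is reported in the survey~\cite{NMsurvey} and used in~\cite{BCGK}. The latter paper notes a difficulty with convexity for integer queue lengths. It takes the claim to hold for real queue lengths, with or without a buffer limit. We therefore prove our counterexamples for real queue lengths as well.

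Indexability is known for several neighboring models. These include queues with a fixed maximum service rate~\cite{KAL} and flow level scheduling over two-state channels~\cite{Jacko}. Indices in a Markov environment are studied in~\cite{DAV}. Closest to our positive result is the theorem of Akbarzadeh and Mahajan~\cite{AM} that a discounted bandit is indexable if its active transition law does not depend on the state. That hypothesis fails here, since a transmission does not reset the channel. Policies that empty a queue at a threshold are the subject of the theory of stochastic clearing systems~\cite{Stidham,HBC}. Our counterexamples are guided by the notion of marginal work~\cite{NM01}: we look for states in which transmitting now lowers the expected total number of transmissions.

Our results concern the existence and the form of the index. The index policy remains a heuristic, with asymptotic guarantees under further conditions~\cite{WW}. Priority policies that do not require indexability are developed in~\cite{Verloop}.

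Section~\ref{sec:model} sets up the model. Section~\ref{sec:dp} derives the properties of the value function that we need. Section~\ref{sec:index} contains the characterization and the formula for the index. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:concl} concludes.

\section{Model, Problem Formulation and Background}
\label{sec:model}

There are $L$ independent users, and at most one of them is active in each slot. We describe one user and omit its label. Its buffer size is $M\in\{1,2,\ldots\}\cup\{\infty\}$, and its queue length lies in $\X=\mathbb{Z}\cap[0,M]$. The queue evolves as
\[
X_{n+1}=(X_n-U_nZ_n+K_{n+1})\wedge M .
\]
Here $U_n\in\{0,1\}$ indicates that the user is active, $Z_n\in\X\cap[0,X_n]$ is the batch size, and $K_{n+1}$ is the number of arrivals.

The channel state $S_n$ is an irreducible Markov chain on a finite set $\mathcal S$, with kernel $q$. Given the past, the pair $(S_{n+1},K_{n+1})$ equals $(s',k)$ with probability $q(S_n,s')\xi_{s'}(k)$. \emph{Throughout, each arrival law $\xi_s$ has finite mean and unbounded support.} We write $\E_s$ for expectation given $S_0=s$, and $(S,K)$ for $(S_1,K_1)$.

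Holding a packet costs $C>0$ per slot. Sending $z$ packets in channel state $s$ costs $\mu_sf(z)$. Here $\mu_s>0$, and $f:[0,\infty)\to[0,\infty)$ is convex and strictly increasing with $f(0)=0$. We call $f$ \emph{linear} if $f(z)=zf(1)$ for all $z\in\X$.

An instance is \emph{standard} if it also meets the distributional assumptions of~\cite{BKPS}:
\begin{itemize}
\item every $\xi_s$ is Poisson with the same mean $\Lambda>0$;
\item the values $\mu_s$ are distinct, and the law of $\mu_{S_1}$ given $S_0=s$ is stochastically increasing in $\mu_s$.
\end{itemize}
The \emph{divisible model} is obtained by taking $\X=\mathbb{R}\cap[0,M]$ instead. A statement covers it only where we say so.

The aim is to minimize the long run average cost of all users. Whittle's relaxation imposes the constraint on the number of active users only on average, and attaches a multiplier $\nu$ to it. Each user then solves
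\begin{equation}
\min\ \limsup_{N\to\infty}\frac1N\sum_{n=0}^{N-1}\E\big[CX_n+U_n\big(\nu+\mu_{S_n}f(Z_n)\big)\big].
\label{eq:single}
\end{equation}
We call $\nu$ the \emph{charge}. The tax on passivity in~\cite{BKPS} is $\lambda=-\nu$.

Let $\mathcal P_\nu$ be the set of states $(x,s)$ in which passivity attains the minimum in the dynamic programming equation for~\eqref{eq:single}. The instance is \emph{Whittle indexable} if $\mathcal P_\nu$ increases from the empty set to the whole state space as $\nu$ goes from $-\infty$ to $\infty$. The index is then
\[
\nu^*(x,s)=\inf\{\nu:(x,s)\in\mathcal P_\nu\},
\]
and the index policy serves a user with the largest positive index. For $\nu<0$, sending an empty batch is strictly better than being passive, so $\mathcal P_\nu$ is empty. From now on $\nu\ge0$.

\section{Dynamic Programming and Optimal Policy}
\label{sec:dp}

\subsection{The Dynamic Programming Equation}

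The average cost equation for~\eqref{eq:single} is
\begin{equation}
\beta+V(x,s)=Cx+\min\Big\{W(x,s),\ \nu+\min_{0\le z\le x}\big[\mu_sf(z)+W(x-z,s)\big]\Big\},
\label{eq:acoe}
\end{equation}
where $W(y,s)=\E_sV((y+K)\wedge M,S)$. The minimizing actions depend only on $D(y,s)=W(y,s)-W(0,s)$. For a function $D$ with $D(0,\cdot)=0$, define
\begin{align*}
H_\nu D(x,s)&=Cx+\min_{0\le z\le x}\big[\nu\ind\{z>0\}+\mu_sf(z)+D(x-z,s)\big],\\
T_\nu D(y,s)&=\E_s\big[H_\nu D((y+K)\wedge M,S)-H_\nu D(K\wedge M,S)\big].
\end{align*}
We write $H$ for $H_\nu D$ when $\nu$ and $D$ are clear. Note that $H(0,s)=0$.

A solution of~\eqref{eq:acoe} gives a fixed point $D=T_\nu D$. Conversely, given a fixed point, put $h(s)=\E_sH(K\wedge M,S)$ and solve the Poisson equation $\beta+u(s)=h(s)+\E_su(S)$. Then $V=H+u$ solves~\eqref{eq:acoe}. Passivity is optimal exactly when
\begin{equation}
\Gamma(x,s):=D(x,s)-\nu-\min_{0\le z\le x}\big[\mu_sf(z)+D(x-z,s)\big]\le0 .
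\label{eq:gamma}
\end{equation}

As in~\cite{ABK,BKPS}, we obtain the solution by letting a discount vanish. For a discount factor $\alpha<1$, never transmitting has finite cost, and value iteration from zero converges to the optimal cost $V^\alpha$. The counterpart of $D$ is
\[
D^\alpha_\nu=\lim_{n\to\infty}(\alpha T_\nu)^n0,\qquad D^\alpha_\nu=\alpha T_\nu D^\alpha_\nu .
\]
Let $\Gamma^\alpha_\nu$ be the corresponding function~\eqref{eq:gamma}. We define $\mathcal P_\nu$ through a pointwise limit point $D_\nu$ of $D^\alpha_\nu$ as $\alpha\uparrow1$. The choice of limit point will not matter. In our positive results the limit exists, and our negative results hold for every choice. For a finite buffer, the next lemma shows that all solutions of~\eqref{eq:acoe} give the same $D_\nu$. We write $\osc g=\sup g-\inf g$.

\begin{lemma}
\label{lem:contr}
Let $M<\infty$ and $\alpha\in(0,1]$, and allow $q$ to be reducible. Then $\alpha T_\nu$ has a unique fixed point, which is continuous in $(\alpha,q)$.
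\end{lemma}
\begin{proof}
We use the span contraction argument~\cite{Puterman} in the queue variable alone. Put $\|D\|=\max_s\osc D(\cdot,s)$, which is a norm on functions with $D(0,\cdot)=0$. Every value of $(H_\nu D-H_\nu D')(\cdot,s)$ lies between the minimum and the maximum of $(D-D')(\cdot,s)$. When $K\ge M$, the next queue length does not depend on $y$. Hence
\[
\|T_\nu D-T_\nu D'\|\le\max_s\xi_s\{0,\ldots,M-1\}\,\|D-D'\| .
\]
The factor is less than one and does not depend on $(\alpha,q)$. Since $\alpha T_\nu D$ is continuous in $(\alpha,q)$, the claims follow.
\end{proof}

\subsection{Monotonicity and Slopes of the Value Function}

\begin{lemma}
\label{lem:mono}
In both the integer and the divisible model, $D=D^\alpha_\nu$ is nondecreasing and Lipschitz in $x$. If $f$ is linear, then $D$ is concave in $x$ and
\begin{equation}
H(x,s)=Cx+\min\{D(x,s),\ \nu+\mu_sf(x)\}.
\label{eq:clear}
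\end{equation}
In that case the two models have the same $D^\alpha_\nu$ and $\Gamma^\alpha_\nu$ at integer $x$.
\end{lemma}
\begin{proof}
We use induction along $(\alpha T_\nu)^n0$. Let $D$ be nondecreasing and $\ell$-Lipschitz. If the batch $j$ is optimal at $x$, then the batch $(j-z)^+$ costs no more at $x-z$. So $H$ is nondecreasing. Using at $x$ a batch that is optimal at $x-z$ shows that $H$ is $(C+\ell)$-Lipschitz. Both properties pass to $T_\nu D$, so all iterates are $C/(1-\alpha)$-Lipschitz.

If $f$ is linear and $D$ is concave, then $z\mapsto\mu_sf(z)+D(x-z,s)$ is minimized at $0$ or at $x$. This gives~\eqref{eq:clear}. Thus $H$ is concave and nondecreasing, and so is $y\mapsto H((y+k)\wedge M,s)$. Finally, under~\eqref{eq:clear} the values of $T_\nu D$ and $\Gamma$ at integers involve only the values of $D$ at integers.
\end{proof}

We next bound the cost of an extra packet. Put $\uc=f(1)$ and $\oc=\sup\{f(z)-f(z-1):z\in\X,\ z\ge1\}$. For the rest of this section assume $\oc<\infty$, which is automatic if $M<\infty$ or $f$ is linear. Let $\chi=\ind\{K=0\}$ if $M<\infty$, and $\chi=1$ if $M=\infty$. Define $\uw$ and $\ow$ as the increasing limits obtained by iterating, from zero, the equations
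\begin{equation}
\uw(s)=\E_s\big[\chi\,\big(C+\min\{\uc\mu_S,\uw(S)\}\big)\big],\qquad
\ow(s)=\E_s\big[C+\min\{\oc\mu_S,\ow(S)\}\big].
\label{eq:w}
\end{equation}
They are finite, they solve~\eqref{eq:w}, and $\uw\le\ow$. Let $\mathcal D_\nu$ be the set of functions with $D(0,\cdot)=0$ and
\begin{equation}
z\,\uw(s)\le D(x,s)-D(x-z,s)\le\nu+z\,\ow(s),\qquad 1\le z\le x .
\label{eq:slopes}
\end{equation}

\begin{lemma}
\label{lem:slopes}
$T_\nu$ maps $\mathcal D_\nu$ into itself. As $\alpha\uparrow1$, the family $D^\alpha_\nu$ is pointwise bounded, and each of its limit points is a fixed point of $T_\nu$ in $\mathcal D_\nu$.
\end{lemma}
\begin{proof}
Let $D$ satisfy~\eqref{eq:slopes} with nonnegative functions $\underline u,\overline u$ in place of $\uw,\ow$. If the batch $j$ is optimal at $x$, use $(j-1)^+$ at $x-1$. This gives
\[
H(x,s)-H(x-1,s)\ge C+\min\{\uc\mu_s,\underline u(s)\}.
\]
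If $j$ is optimal at $x-z$, use the better of $j+z$ and $j$ at $x$. This gives
\[
H(x,s)-H(x-z,s)\le\nu+z\big(C+\min\{\oc\mu_s,\overline u(s)\}\big).
\]
The difference between $(y+K)\wedge M$ and $(y-z+K)\wedge M$ lies in $[\chi z,z]$. So $T_\nu D$ satisfies~\eqref{eq:slopes} with the right sides of~\eqref{eq:w}, evaluated at $\underline u,\overline u$. This proves the first claim.

Let $\uw^{\,n}_\alpha$ be the $n$th iterate from zero of the first recursion in~\eqref{eq:w}, with its right side multiplied by $\alpha$. It increases with $n$. By induction, $D^\alpha_\nu$ satisfies~\eqref{eq:slopes} with $\uw^{\,n}_\alpha$ and $\ow$, for every $n$. Let $\alpha\uparrow1$ and then $n\to\infty$ to see that limit points lie in $\mathcal D_\nu$. The bounds are linear in $x$ and $K$ has finite mean, so the equation $D^\alpha_\nu=\alpha T_\nu D^\alpha_\nu$ passes to the limit.
\end{proof}

\subsection{Optimality of Threshold Policy}

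Call a channel state $s$ \emph{good} if $\oc\mu_s<\uw(s)$, and \emph{bad} if $\uc\mu_s\ge\ow(s)$. An instance is \emph{separated} if $\oc<\infty$ and every channel state is good or bad. This condition does not involve $\nu$. It holds in the following two cases, among others.
\begin{itemize}
\item $M=\infty$ and $f$ is linear. Then $\uc=\oc$ and $\uw=\ow$.
\item $M<\infty$ and $C\min_s\xi_s(0)>\oc\max_s\mu_s$. Then every state is good.
\end{itemize}

\begin{lemma}
\label{lem:thr}
Suppose that the instance is separated or that $M=1$. Let $D\in\mathcal D_\nu$ and put
\[
a(x,s)=D(x,s)-\nu-\mu_sf(x).
\]
Then~\eqref{eq:clear} holds, and $a^+=\max\{a,0\}$ is nondecreasing in $x$. Passivity is optimal exactly when $a\le0$, and otherwise it is optimal to empty the queue. In good states $a$ is strictly increasing in $x$, and in bad states $a\le0$.
\end{lemma}
\begin{proof}
Let $s$ be good. By~\eqref{eq:slopes}, $\mu_sf(z)+D(x-z,s)$ decreases in $z$, which gives~\eqref{eq:clear}. Also
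\begin{equation}
a(x,s)-a(x-1,s)\ge\uw(s)-\oc\mu_s>0 .
\label{eq:ainc}
\end{equation}
Let $s$ be bad. Then $D(x,s)-D(x-z,s)\le\nu+z\uc\mu_s\le\nu+\mu_sf(z)$ for all $z\le x$. So $H=Cx+D$ and $a\le0$, and~\eqref{eq:clear} holds again. If $M=1$, then~\eqref{eq:clear} is the definition of $H$, and $a^+(0,s)=0\le a^+(1,s)$.
\end{proof}

\begin{lemma}
\label{lem:unique}
Under the hypothesis of Lemma~\ref{lem:thr}, $T_\nu$ has exactly one fixed point in $\mathcal D_\nu$. Hence $D_\nu=\lim_{\alpha\uparrow1}D^\alpha_\nu$ exists.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:contr} and~\ref{lem:slopes}, only uniqueness for $M=\infty$ needs proof. Let $s_*$ minimize $\mu_s$. From~\eqref{eq:w}, $\min\ow\ge C+\min\{\oc\mu_{s_*},\min\ow\}$, and so $\min\ow\ge C+\oc\mu_{s_*}$. Thus $s_*$ is not bad, and it must be good. By~\eqref{eq:ainc} there is an $x_0$ such that $a(x,s_*)>0$ for all $x\ge x_0$ and all $D\in\mathcal D_\nu$.

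Let $D,D'$ be fixed points in $\mathcal D_\nu$. Put $E=D'-D$ and $F=H_\nu D'-H_\nu D$. By~\eqref{eq:clear}, $F(x,s)$ lies between $0$ and $E(x,s)$, and $F(x,s_*)=0$ for $x\ge x_0$. Let $b=\max_s|\E_sF(K,S)|$. For $y\ge x_0$,
\[
|E(y,s)|\le b+\E_s\big[\ind\{S\ne s_*\}\,|E(y+K,S)|\big].
\]
The function $E$ grows at most linearly, and the hitting time of $s_*$ has a geometric tail. Iterating the inequality therefore shows that $E$ is bounded.

Put $o(s)=\osc E(\cdot,s)$. Since $E(0,s)=0$, we have $\osc F(\cdot,s)\le o(s)$. Hence
\[
o(s)\le\E_s\big[o(S)\big(1-\ind\{S=s_*,\,K\ge x_0\}\big)\big].
\]
Almost surely $S_n=s_*$ and $K_n\ge x_0$ for some $n$. Iterating gives $o=0$, so $E=0$.
\end{proof}

\section{Whittle Indexability and Computation of the Whittle Index}
\label{sec:index}

\subsection{Whittle Indexability}

\begin{theorem}
\label{thm:main}
Fix the buffer size $M$ and the energy function $f$. All standard instances with this $M$ and $f$ are Whittle indexable if and only if $M=1$, or $M=\infty$ and $f$ is linear.
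\end{theorem}

Sufficiency follows from Theorem~\ref{thm:pos}. Necessity follows from Theorems~\ref{thm:nonlin} and~\ref{thm:lin}.

For $x\ge0$, let $\rho_x$ be the largest mass that any $\xi_s$ gives to $x$ consecutive integers. The supports are unbounded, so $\rho_x<1$.

\begin{theorem}
\label{thm:pos}
Consider an instance, not necessarily standard, that is separated or has $M=1$. Then for $\nu'>\nu\ge0$,
\begin{equation}
0\le D_{\nu'}(x,s)-D_\nu(x,s)\le\rho_x(\nu'-\nu),
\label{eq:lip}
\end{equation}
and the instance is Whittle indexable. The index is zero at $x=0$ and in bad states. In good states it is strictly increasing in $x$.
\end{theorem}
\begin{proof}
Put $t=\nu'-\nu$. Let $\mathcal K$ be the set of pairs $(D,D')\in\mathcal D_\nu\times\mathcal D_{\nu'}$ such that $E=D'-D$ is nondecreasing in $x$ and at most $t$. This set is convex, and it is compact for pointwise convergence. It contains the pair with $D=D'=x\,\uw(s)$.

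Take $(D,D')\in\mathcal K$, and let $a=D-\nu-\mu_sf$. By~\eqref{eq:clear} and $E\le t$,
\[
F:=H_{\nu'}D'-H_\nu D=\min\{a+E,\,t\}-\min\{a,0\}=\min\{a^++E,\,t\}.
\]
By Lemma~\ref{lem:thr}, $F$ is nondecreasing in $x$. Also $F(0,s)=0$ and $F\le t$. Now
\[
(T_{\nu'}D'-T_\nu D)(y,s)=\E_s\sum_{j=1}^{M}\big[F(j,S)-F(j-1,S)\big]\,\ind\{j-y\le K<j\}.
\]
The right side is nondecreasing in $y$ and lies in $[0,\rho_yt]$. Together with Lemma~\ref{lem:slopes}, this shows that $(T_\nu,T_{\nu'})$ maps $\mathcal K$ into itself. The map is continuous by dominated convergence, so it has a fixed point by the Schauder--Tychonoff theorem. By Lemma~\ref{lem:unique}, that fixed point is $(D_\nu,D_{\nu'})$. This proves~\eqref{eq:lip}.

It follows that $a_\nu(x,s)=D_\nu(x,s)-\nu-\mu_sf(x)$ is continuous in $\nu$ and decreases strictly to $-\infty$. Let $\nu^*(x,s)$ be its unique zero if $a_0(x,s)>0$, and zero otherwise. Then $(x,s)\in\mathcal P_\nu$ exactly when $\nu\ge\nu^*(x,s)$, which is indexability. The other claims follow from $a_0(0,s)=0$ and Lemma~\ref{lem:thr}.
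\end{proof}

\subsection{Failure of Indexability}

We say that an instance has a \emph{reversal} if there are a state $(x,s)$ and charges $0<\nu<\nu'$ with
\[
\limsup_{\alpha\uparrow1}\Gamma^\alpha_\nu(x,s)<0<\liminf_{\alpha\uparrow1}\Gamma^\alpha_{\nu'}(x,s).
\]
The user then strictly prefers to wait at the lower charge and to transmit at the higher one. This rules out indexability under any convention on ties, both for the average cost and for all discount factors near one.

Both constructions start from a reducible, stochastically monotone kernel $q_0$. We then use $q_\epsilon=(1-\epsilon)q_0+\epsilon J$, where every row of $J$ is uniform. This kernel is irreducible and stochastically monotone.

The first construction uses the curvature of $f$. A user who waits can split its batch if the channel turns out to be poor. This option is worth something at a low charge and nothing at a high one.

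\begin{theorem}
\label{thm:nonlin}
Let $M\le\infty$, and suppose that $f$ is not linear on $\X$. In both the integer and the divisible model, there is a standard instance with three channel states that has a reversal.
\end{theorem}
\begin{proof}
\emph{Step 1: the parameters.} For $m\in\X$, let $\phi_k$ be the minimum of $\sum_{j=1}^kf(z_j)$ over $z_j\in\X$ with sum $m$. Put $\delta=\phi_1-\phi_2$. We claim that $m$ can be chosen so that, for some $\sigma\in(0,\delta]$,
\begin{equation}
k\delta+\phi_k\ge\delta+\phi_1+\sigma\ind\{k\ge3\},\qquad k\ge1 .
\label{eq:split}
\end{equation}
In the integer model, take the least $m$ with $f(m)>mf(1)$. Then $\phi_k=mf(1)$ for $k\ge2$, and $\sigma=\delta$ works. In the divisible model, take $m$ such that $f$ is not affine on $[m/3,m]$. Such an $m$ exists, since otherwise $f$ would be linear. The sequence $\phi_k=kf(m/k)$ is convex and nonincreasing, and
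\[
\sigma:=\phi_1-2\phi_2+\phi_3=f(m)+3f(m/3)-4f(m/2)>0 .
\]
This gives~\eqref{eq:split} and $\sigma\le\delta$.

Put $\kappa=\sigma/(2\phi_1)\le1/2$ and $C=\kappa\delta/(5m)$. The channel states are $-,0,+$, with values $1-\kappa,\,1,\,1+\kappa$. Under $q_0$ the states $\pm$ are absorbing, and $0$ moves to each of them with probability $1/2$. Take the kernel $q_\epsilon$, the rate $\Lambda=\epsilon\le1/4$, and any $\alpha\in[1-\epsilon,1)$. We consider the two charges $\nu\in\{\delta,(1+\kappa)\delta\}$ and write $D=D^\alpha_\nu$. Error terms refer to $\epsilon\to0$. They are uniform in $\alpha$ and in $y\le m$.

\emph{Step 2: a uniform bound.} Let $c_0=2\delta+2f(1)$ and $B=4C+2c_0$. We show that $0\le D(y,s)\le B\lceil y\rceil^2$ for all $y$. The lower bound is in Lemma~\ref{lem:mono}. Suppose that an iterate $(\alpha T_\nu)^j0$ satisfies the upper bound, and let $n=\lceil y\rceil\ge1$. Use $H\ge0$, and bound $H(x,s)$ above by sending $x\wedge1$. The next iterate at $y$ is then at most
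\[
C(n+\Lambda)+c_0+B\big((n-1+\Lambda)^2+\Lambda\big)\le2Cn+c_0+B(n^2-n/2)\le Bn^2 .
\]
This proves the bound. Since $\E[(1+K)^2;K\ge1]=O(\epsilon)$, the equation $D=\alpha T_\nu D$ now gives a constant $B_1$ with
\begin{equation}
|D(y,\pm)-H(y,\pm)|\le B_1\epsilon,\qquad
D(y,0)=\tfrac12D(y,-)+\tfrac12D(y,+)+O(\epsilon).
\label{eq:approx}
\end{equation}

\emph{Step 3: a lower bound on $D(y,\pm)$.} Let $y_0=2B_1\epsilon/C$. For $y\ge y_0$ the empty batch cannot attain the minimum in $H(y,\pm)$, since that would give $H-D=Cy>B_1\epsilon$. So for some $z>0$,
\[
D(y,\pm)\ge Cy+\nu+\mu_\pm f(z)+D(y-z,\pm)-B_1\epsilon .
\]
Repeat this until less than $y_0$ remains. For small $\epsilon$ each step lowers $D$ by at least $\delta/2$, so Step 2 bounds the number of steps. Add the remainder to the last batch, which changes its energy by $o(1)$. For $y_0\le y\le m$ we obtain
\begin{equation}
D(y,\pm)\ge Cy+k_\pm\nu+\mu_\pm e_\pm-o(1).
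\label{eq:lower}
\end{equation}
Here $k_\pm\ge1$, and $e_\pm$ is the sum of $f$ over a division of $y$ into $k_\pm$ batches. Since $f$ is superadditive, $e_\pm\le\phi_1$.

\emph{Step 4: the charge $\nu=\delta$.} Send $m$ in one batch in state $-$, and in two batches in state $+$. By~\eqref{eq:approx},
\begin{align*}
D(m,0)&\le\tfrac12\big[Cm+\delta+(1-\kappa)\phi_1\big]+\tfrac12\big[2Cm+2\delta+(1+\kappa)\phi_2\big]+o(1)\\
&=\delta+\phi_1-Cm+o(1).
\end{align*}
We claim that every active choice $z$ has value $R:=\delta+f(z)+D(m-z,0)\ge\delta+\phi_1-o(1)$. This is clear if $m-z<y_0$. Otherwise~\eqref{eq:approx} and~\eqref{eq:lower}, with $y=m-z$, give
\[
R\ge\tfrac12\sum_\pm\big[(k_\pm+1)\delta+\phi_{k_\pm+1}\big]+\tfrac\kappa2(e_+-e_-)-o(1).
\]
If $k_+=k_-=1$, then $e_+=e_-$, and the claim follows from~\eqref{eq:split}. If not, \eqref{eq:split} supplies an extra $\sigma/2$, which exceeds the possible loss $\kappa\phi_1/2$. Hence $\Gamma^\alpha_\nu(m,0)\le-Cm+o(1)$.

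\emph{Step 5: the charge $\nu=(1+\kappa)\delta$.} Now $\nu\ge\mu_\pm\delta$. So~\eqref{eq:split} gives $k\nu+\mu_\pm\phi_k\ge\nu+\mu_\pm\phi_1$ for all $k\ge1$. By~\eqref{eq:approx} and~\eqref{eq:lower}, $D(m,0)\ge Cm+\nu+\phi_1-o(1)$. Sending all of $m$ at once has value $\nu+\phi_1$. Hence $\Gamma^\alpha_\nu(m,0)\ge Cm-o(1)$.

Steps 4 and 5 give a reversal at $(m,0)$ for every small $\epsilon$.
\end{proof}

The second construction uses overflow. Dropped packets cost no energy, so a full queue may stay silent while a shorter one transmits. Emptying the queue can then lead to fewer transmissions overall.

\begin{theorem}
\label{thm:lin}
Let $2\le M<\infty$, and let $f$ be linear. In both the integer and the divisible model, there is a standard instance with four channel states that has a reversal.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:mono} it suffices to treat the integer model. By rescaling the channel values we may take $f(z)=z$. The channel states are $1,2,3,4$, with
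\[
\mu_1=\tfrac12,\qquad\mu_4=1,\qquad
q_0=\begin{pmatrix}1&0&0&0\\ \frac14&0&\frac34&0\\[2pt] \frac14&0&0&\frac34\\ 0&0&0&1\end{pmatrix}.
\]
We will choose $\mu_2<\mu_3$ in $(\frac12,1)$, so that $q_0$ is stochastically monotone. Let $D_\nu$ be the fixed point of $T_\nu$ for the kernel $q_0$, and put $a_\nu(y,s)=D_\nu(y,s)-\nu-\mu_sy$. The proof of Lemma~\ref{lem:mono} does not use irreducibility. So $D_\nu$ is concave, \eqref{eq:clear} holds, and $\Gamma=\max\{a_\nu,-\nu\}$. By the continuity in Lemma~\ref{lem:contr}, it is enough to find $0<\nu<\nu'$ with $a_\nu(M,2)<0<a_{\nu'}(M,2)$.

The proof of Lemma~\ref{lem:contr} also applies when $H$ is defined by~\eqref{eq:clear}. We may therefore identify $D_\nu$ by checking the fixed point equation in that form.

\emph{Step 1: the parameters.} Put $p_k=\mathbb P(K=k)$, $\bar p_k=\mathbb P(K\ge k)$ and
\[
r(y)=\E[(y+K)\wedge M-K\wedge M].
\]
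The increments $r(y)-r(y-1)=\mathbb P(K\le M-y)$ lie in $(0,1)$, decrease strictly in $y$, and tend to one as $\Lambda\to0$. In particular $d:=r(1)-r(M)/M>0$. Choose $\zeta$ with
\[
0<\zeta<\min\{d/8,\ M-1-r(M)+r(1)\},
\]
and define $C>0$ and $\nu_0$ by
\[
(C+1)\big(r(M)-r(1)\big)=M-1-\zeta,\qquad(1-p_0)\nu_0=(C+1)r(M)-M .
\]
The function $\psi(y)=(C+1)r(y)-y-(1-p_0)\nu_0$ is concave, with $\psi(1)=\zeta$ and $\psi(M)=0$. Thus $\psi(y)>0$ for $1\le y<M$. Expanding $\psi(1)-\psi(M)/M=\zeta$ gives
\[
(1-1/M)(1-p_0)\nu_0=(C+1)d-\zeta>0,
\]
so $\nu_0>0$. As $\Lambda\to0$, the quantities $\zeta$, $C$ and $(1-p_0)\nu_0$ tend to zero.

\emph{Step 2: the solution at $\nu_0$.} Suppose that every nonempty queue is emptied in states $1$ and $4$. For $y\ge1$ and $s\in\{1,3,4\}$, the fixed point equation then gives
\[
D_{\nu_0}(y,s)=p_0\nu_0+(C+\E_s\mu_S)\,r(y),
\]
where $\E_s\mu_S$ is $\frac12,\frac78,1$ respectively. Consequently, for $y\ge1$,
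\[
a_{\nu_0}(y,1)=\psi(y)+\tfrac12\big(y-r(y)\big),\qquad
a_{\nu_0}(y,4)=\psi(y),\qquad
a_{\nu_0}(y,3)=\psi(y)-\tfrac18r(y)+(1-\mu_3)y .
\]
The first expression is positive and the second is nonnegative. This confirms the supposition.

The third expression is concave in $y$. If $\mu_3=1+\zeta-r(1)/8$, it vanishes at $y=1$ and equals $M(d/8-\zeta)>0$ at $y=M$. We take $\mu_3$ slightly above this value, and within $\Lambda$ of it, so that
\[
a_{\nu_0}(1,3)<0<a_{\nu_0}(y,3),\qquad2\le y\le M .
\]
Then $\mu_3\to7/8$ as $\Lambda\to0$.

No state leads to state $2$, so $D_\nu$ does not depend on $\mu_2$. Put $G(\nu)=(D_\nu(M,2)-\nu)/M$, so that $a_\nu(M,2)=M(G(\nu)-\mu_2)$. A full queue is emptied in states $1$ and $3$. Hence
\[
G(\nu_0)=C+\tfrac18+\tfrac34\mu_3-\tfrac1M\E_2H(K\wedge M,S).
\]
For small $\Lambda$ the last expectation lies between $0$ and $(1-p_0)\nu_0+(C+1)\Lambda$. Therefore $G(\nu_0)\to25/32$, and $\frac12<G(\nu_0)<\mu_3<1$ for small $\Lambda$.

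\emph{Step 3: raising the charge.} We claim that $D_{\nu_0+t}=D_{\nu_0}+tN$ in states $1,3,4$ for small $t>0$. Here $N(0,\cdot)=0$, and for $y\ge1$,
\[
N(y,1)=p_0,\qquad
N(y,4)=1-(1-p_0)\frac{\bar p_{M-y}}{\bar p_M},\qquad
N(y,3)=\tfrac14N(y,1)+\tfrac34N(y,4).
\]
In these states the only tie at $\nu_0$ is at $(M,4)$. For the proposed function it is resolved in favor of passivity, because $N(M,4)<1$. All other signs of $a$ persist. So $H$ changes by $tF$, where
\begin{gather*}
F(x,1)=\ind\{x\ge1\},\qquad
F(x,4)=\ind\{x\ge1\}-\frac{1-p_0}{\bar p_M}\ind\{x=M\},\\
F(x,3)=\ind\{x\ge1\}-\big(1-N(1,3)\big)\ind\{x=1\}.
\end{gather*}
We have $\E F(K\wedge M,1)=1-p_0$ and $\E F(K\wedge M,4)=0$. It follows that
\[
N(y,s)=\E_s\big[F((y+K)\wedge M,S)-F(K\wedge M,S)\big],\qquad s\in\{1,3,4\},
\]
which proves the claim.

The same formula with $s=2$ and $y=M\ge2$ shows that $D_\nu(M,2)$ has slope $p_0+\frac34p_1(1-N(1,3))$ just to the right of $\nu_0$. Hence
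\[
M\,\frac{G(\nu_0+t)-G(\nu_0)}{t}=(1-p_0)\Big[\frac3{16}p_1+\frac9{16}\,\frac{p_1\bar p_{M-1}}{\bar p_M}-1\Big].
\]
As $\Lambda\to0$ we have $p_1\bar p_{M-1}/\bar p_M\to M$, so the bracket tends to $9M/16-1\ge1/8$.

Fix a small $\Lambda$ and then a small $t$. Choose $\mu_2$ with $G(\nu_0)<\mu_2<\min\{G(\nu_0+t),\mu_3\}$. Then $a_{\nu_0}(M,2)<0<a_{\nu_0+t}(M,2)$, as required.
\end{proof}

In the last example, at the charge $\nu_0+t$ and in channel state $4$, the user transmits for $1\le x<M$ and is passive at $x=M$. The value function there is concave and not affine in $x$. So the threshold and convexity properties in Lemmas III.5 and III.3 of~\cite{BKPS} also fail. The convexity proof there averages two on/off decisions, which need not give a feasible decision, and it omits the truncation at $M$. The proof of Theorem IV.1 there also uses one value function for two different multipliers.

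\subsection{Computation of the Whittle Index}

Under the hypothesis of Theorem~\ref{thm:pos}, the index $\nu^*(x,s)$ is the fixed point of the map
\[
\nu\mapsto\big(D_\nu(x,s)-\mu_sf(x)\big)^+ .
\]
By~\eqref{eq:lip} this map is a contraction with modulus $\rho_x$, so its iterates converge geometrically to the index.

For an infinite buffer and linear energy we can say more. We absorb $f(1)$ into the channel values. For a nonempty set $\mathcal A\subseteq\mathcal S$, let $\tau_{\mathcal A}=\min\{n\ge1:S_n\in\mathcal A\}$, and put
\begin{equation}
\gamma(s)=\max_{\mathcal A}\frac{\mu_s-\E_s\mu_{S_{\tau_{\mathcal A}}}}{\E_s\tau_{\mathcal A}} .
\label{eq:gittins}
\end{equation}
This is the best rate at which a packet can save energy by waiting. It is the Gittins index~\cite{Gittins} of the channel for the reward $\mu_s-\E_s\mu_S$. The choice $\mathcal A=\{s\}$ shows that $\gamma(s)\ge0$.

\begin{theorem}
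\label{thm:formula}
Let $M=\infty$ and $f(z)=z$. Let the arrivals be Poisson with mean $\Lambda$ in every channel state, and let $q$ be aperiodic. Then there is a constant $B$, depending on the instance, such that for all $x$ and $s$,
\[
\Big|\sqrt{2C\Lambda\,\nu^*(x,s)}-x\big(C-\gamma(s)\big)^+\Big|\le B .
\]
If $\gamma(s)\ge C$, then $\nu^*(x,s)=0$ for all $x$.
\end{theorem}

Every standard channel is aperiodic, since monotonicity and irreducibility force a self-loop at its best state.

\begin{proof}
\emph{Step 1: one packet.} For $c>0$, let $w_c$ be the function $\ow$ of~\eqref{eq:w} with $c$ in place of $C$. Iterating its equation gives $w_c(s)\le\E_s[c\tau+\mu_{S_\tau}]$ for every integrable stopping time $\tau\ge1$ of the process $(S_n,K_n)$. Equality holds for $\tau_{\mathcal A}$ with $\mathcal A=\{s:\mu_s\le w_c(s)\}$. This set contains the state $s_*$ from the proof of Lemma~\ref{lem:unique}. Hence $w_c(s)>\mu_s$ if and only if $c>\gamma(s)$.

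Taking $c=C$ shows that $s$ is bad exactly when $\gamma(s)\ge C$. Theorem~\ref{thm:pos} then gives both claims for such $s$. Letting $c\downarrow\gamma(s)$ shows that, for every $s$ and every such $\tau$,
\begin{equation}
\E_s[\mu_s-\mu_{S_\tau}]\le\gamma(s)\,\E_s\tau .
\label{eq:rate}
\end{equation}

\emph{Step 2: a stopping problem.} Fix $\nu\ge0$ and take $D=D_\nu$. Put $h(s)=\E_sH(K,S)\ge0$ and $A_n=K_1+\cdots+K_n$. By~\eqref{eq:clear},
\[
D(y,s)=\E_s\big[C(y+K)+\min\{D(y+K,S),\ \nu+\mu_S(y+K)\}\big]-h(s).
\]
Iterate this equation and use the linear growth of $D$. For every stopping time $\tau\ge1$ with a geometric tail,
\begin{equation}
a_\nu(x,s)\le x\,\E_s[C\tau+\mu_{S_\tau}-\mu_s]
+\E_s\Big[\sum_{n=1}^{\tau}\big(CA_n-h(S_{n-1})\big)+\mu_{S_\tau}A_\tau\Big].
\label{eq:stop}
\end{equation}
Equality holds for $\tau^x=\min\{n\ge1:a_\nu(x+A_n,S_n)\ge0\}$. This time has a geometric tail, since it is at most the first $n$ with $S_n=s_*$ and $K_n\ge x_0$.

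\emph{Step 3: the size of $h$.} Put $\theta=\sqrt{2C\Lambda\nu}$ and $\bar\mu=\max_s\mu_s$. We show that
\begin{equation}
|h(s)-\theta|\le B_1\quad\text{for all }s,
\label{eq:h}
\end{equation}
with $B_1$ independent of $\nu$.

Let $u^\alpha(s)=V^\alpha(0,s)$. Start two empty queues in channel states $s$ and $s'$, with the same arrivals. Run their channels independently until they meet at a time $\eta$, and together afterwards. By aperiodicity, $\E\eta<\infty$. The controller of either queue can simulate the other and copy its optimal transmissions. The two costs then differ by at most $\bar\mu A_\eta$, which has mean $\bar\mu\Lambda\E\eta$. So $\osc u^\alpha\le B_0$, with $B_0$ independent of $\alpha$ and $\nu$. The discounted equation gives
\[
\E_s\big[H_\nu D^\alpha_\nu(K,S)\big]=u^\alpha(s)/\alpha-\E_su^\alpha(S).
\]
Letting $\alpha\uparrow1$ yields $\osc h\le2B_0$.

Now take $x=0$ in~\eqref{eq:stop}, where $a_\nu(0,s)=-\nu$. The constant time $\tau=n=\lfloor\theta/(C\Lambda)\rfloor+1$ gives
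\[
\min h\le\frac\nu n+\frac{C\Lambda(n+1)}2+\bar\mu\Lambda\le\theta+(C+\bar\mu)\Lambda .
\]
For the other direction, put $\bar h=\max h$ and embed $A_n$ in a Poisson process $A_t$ of rate $\Lambda$. The case of equality in~\eqref{eq:stop} gives
\[
\nu\le\sum_{n\ge1}\E(\bar h-CA_n)^+\le\int_0^\infty\E(\bar h-CA_t)^+\,dt
=\frac1\Lambda\sum_{j\ge0}(\bar h-Cj)^+\le\frac{(\bar h+C)^2}{2C\Lambda}.
\]
Thus $\bar h\ge\theta-C$. These three estimates prove~\eqref{eq:h}.

\emph{Step 4: the index.} Let $s$ be good and take $\nu=\nu^*(x,s)$, so that $a_\nu(x,s)=0$. Use $\tau^x$ in~\eqref{eq:stop}, and drop the nonnegative terms that contain $A_n$. By~\eqref{eq:rate} and~\eqref{eq:h},
\[
0\ge\big(x(C-\gamma(s))-\theta-B_1\big)\,\E_s\tau^x .
\]
Next use a time $\tau_{\mathcal A}$ that attains the maximum in~\eqref{eq:gittins}. It does not depend on $x$ or $\nu$, so the terms that contain $A_n$ contribute at most a constant $B_2$. Hence
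\[
0\le\big(x(C-\gamma(s))-\theta+B_1\big)\,\E_s\tau_{\mathcal A}+B_2 .
\]
Since $\tau_{\mathcal A}\ge1$, we conclude that $|\theta-x(C-\gamma(s))|\le B_1+B_2$.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Relation to Max-Weight Scheduling}

Suppose that every user satisfies the hypotheses of Theorem~\ref{thm:formula}. Then $\sqrt{2\nu^*}$ for user $i$ differs by a bounded amount from the score
\[
\frac{\big(C^i-\gamma^i(s^i)\big)^+}{\sqrt{C^i\Lambda^i}}\;x^i .
\]
So the index ranks two users by their scores whenever the scores differ by more than a constant. In this sense the index policy is a Max-Weight rule with explicit weights. The benchmark of that name in~\cite{BKPS} uses equal weights.

For an i.i.d.\ channel, \eqref{eq:gittins} gives $\gamma(s)=\E(\mu_s-\mu_S)^+$. For two states with $\mu_1<\mu_2$, it gives $\gamma(1)=0$ and $\gamma(2)=q(2,1)(\mu_2-\mu_1)$.

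\subsection{Quadratic Energy}

The following calculation illustrates Theorem~\ref{thm:nonlin}. Let $f(z)=z^2$, and neglect arrivals and holding costs. Two packets are waiting and the channel value is $2$. From the next slot on, the value is $1$ or $3$ with equal probability. Being active now costs $\min\{\nu+8,\,2\nu+4\}$, while waiting costs
\[
\tfrac12\min\{\nu+4,\,2\nu+2\}+\tfrac12\min\{\nu+12,\,2\nu+6\}.
\]
At $\nu=4$ these costs are $12$ and $11$, so the user waits. At $\nu=6$ both are $14$, and a small holding cost makes the user transmit.

Theorem~\ref{thm:pos} shows that, for a finite buffer and Poisson arrivals, a large enough holding cost restores indexability. The simulations of~\cite{BKPS} include $M=50$, $\Lambda=1$, channel values $1$ and $2$, and $f(z)=kz^2$. Here $\oc=99k$, so the instance is separated when $Ce^{-1}>198k$. It is therefore indexable for $C\ge539k$.

\section{Conclusions}
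\label{sec:concl}

We have determined the buffer sizes and energy functions that guarantee Whittle indexability for Poisson arrivals and monotone Markov channels. There are two obstructions, curvature of the energy function and overflow of a buffer with at least two places, and each suffices alone. When both are absent, indexability holds for all finite irreducible channels and for Markov modulated arrivals with finite mean and unbounded support. For an infinite buffer with linear energy, Poisson arrivals and an aperiodic channel, the leading term of the index is determined by a Gittins index of the channel.

Our counterexamples use light traffic and three or four channel states. We have not decided whether all standard instances with one or two channel states are indexable, and our results do not contradict the simulation findings of~\cite{BKPS}. An exact formula for the index for a general channel also remains open.

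\end{document}
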